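# A Dichotomy for Exact Smoothing in Cross-Validated Support Vector Machines via the Margin Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Consolidated cross-validation computes exact support vector machine (SVM) solutions by smoothing the hinge loss and dividing the smoothing level by eight until a projection becomes exact. This is known to take finitely many rounds. We ask how many it takes on random data, for the radial kernel and $n$ inputs drawn from a ball in $\mathbb R^p$. Without the bias, $O(\log^5 n)$ rounds suffice for all leave-one-out folds and all tuning parameters. With the bias, the same holds if each class is the more probable one somewhere. If one class is more probable everywhere, every fold needs $n^{1/(p+1)}$ rounds, and this is sharp up to logarithmic factors. On a cube the exponent is $1/(2p)$.

## 1 Introduction

The kernel SVM (Cortes and Vapnik, 1995) is usually tuned by cross-validation (CV). Wang and Zou (2022) made exact leave-one-out CV practical by letting all folds share one kernel matrix. Wang and Yang (2022) added a data reduction common to all folds, first without the bias (intercept) and then with it.

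Both algorithms rely on *exact smoothing*. The hinge loss is rounded off within distance $\tau$ of its kink, the smooth problem is solved, and the samples near the margin are projected onto it. If the result is not optimal, $\tau$ is divided by eight. The idea goes back to Madsen and Nielsen (1993) and Chen (2007), and it also drives `fastkqr` (Tang et al., 2026) and `TorchKM` (Zhang et al., 2026). The existing theory gives termination below a threshold that depends on the unknown solution. To our knowledge, the size of this threshold on random data has not been studied, even for one fold.

The closest result is that of Spielman and Teng (2003). They showed that a linear program can be rounded to its exact solution from inverse-polynomial accuracy when all its entries carry independent noise. A kernel SVM has far less randomness, since $np$ numbers determine the whole kernel matrix and every kink sits exactly at one. The smallest eigenvalue of that matrix is also at most $\exp(-cn^{1/p})$ (Belkin, 2018). In the other direction, Rifkin et al. (1999) observed that a linear SVM with the bias can collapse to a constant. A positive definite kernel matrix prevents exact collapse, but we will see that near-collapse is what makes exactness expensive.

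Our main contribution is to determine the number of rounds up to logarithmic factors, simultaneously for all folds and tuning parameters. Table 1 summarizes the answer. For example, let the inputs be uniform on an interval, and let each label be positive with probability $0.6$ independently of the input. With the bias, no fold becomes exact until $\tau\le e^{-c\sqrt n}$. Without the bias, all folds finish within $O(\log^5 n)$ rounds.

**Table 1:** Number of rounds, with $\nu=p+1$ on a ball and $\nu=2p$ on a cube.

| Bias | Distribution | Rounds |
|---|---|---|
| absent or regularized | any | $O(\log^5 n)$ |
| unregularized | each class more probable somewhere | $O(\log^5 n)$ |
| unregularized | one class more probable everywhere | between $cn^{1/\nu}$ and $Cn^{1/\nu}\log^7 n$ |

We obtain the same bounds for the logarithm of the inverse *margin gap*, the smallest nonzero distance of a sample from the margin. Gaps of this kind also enter the active-set identification bounds of other solvers (Nutini et al., 2019).

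Section 2 develops the margin gap and treats the SVM without the bias. Section 3 proves the dichotomy for the SVM with the bias. Section 4 gives an extension and the limitations. The proofs are in the supplemental materials.

## 2 Methodology

### 2.1 SVM and the Exact Smoothing Algorithm

Let $L(u)=(1-u)_+$ and $K(\mathbf x,\mathbf x')=\exp(-\sigma\|\mathbf x-\mathbf x'\|^2)$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R^p$, with norm $\|f\|$. For $h=\beta+f$ with $f\in\mathcal H_K$, put $u_i(h)=y_ih(\mathbf x_i)$. For $j=0,1,\ldots,n$ and $\lambda>0$, *problem* $(j,\lambda)$ is to minimize

$$
F(h)=\frac1n\sum_{i\ne j}L(u_i(h))+\lambda\|f\|^2. \tag{1}
$$

The case $j=0$ is the complete data problem. The SVM without the bias fixes $\beta=0$, and the *general* SVM leaves $\beta$ free. All solutions of a problem share one $\hat f$. Since $F(0)\le1$ and the penalty is strongly convex,

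$$
\|\hat f\|\le\lambda^{-1/2},\qquad F(h)-\min F\ge\lambda\|f-\hat f\|^2. \tag{2}
$$

For $0<\tau\le1$, the smoothed loss $L_\tau(u)$ equals $(u-1-\tau)^2/(4\tau)$ when $|u-1|\le\tau$ and equals $L(u)$ otherwise. Replacing $L$ by $L_\tau$ in (1) gives a differentiable objective $F_\tau$ with $0\le F_\tau-F\le\tau/4$. Define the *margin set* and the *band*

$$
E(h)=\{i\ne j:u_i(h)=1\},\qquad B_\tau(h)=\{i\ne j:|u_i(h)-1|\le\tau\}.
$$

Data reduction fixes some kernel coefficients at their correct values and keeps all the losses in the objective, as in problem (9) of Wang and Yang (2022). It thus confines $f$ to a finite-dimensional affine space $\mathcal V\ni\hat f$. Our results hold for every such $\mathcal V$, including the case of no reduction.

Wang and Yang refer to Wang and Zou (2022) for the projection step. We state it in its set-expansion form; see also Tang et al. (2026).

---

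**Algorithm 1** Exact smoothing for problem $(j,\lambda)$

For rounds $k=1,2,\ldots$:

1. Set $\tau=8^{1-k}$ and $S=\emptyset$.
2. Let $h$ minimize $F_\tau$ subject to $f\in\mathcal V$ and $u_i(h)=1$ for all $i\in S$. If this is infeasible, go to the next round.
3. If $B_\tau(h)\ne S$, set $S\leftarrow B_\tau(h)$ and return to step 2.
4. If $h$ minimizes $F$, call the round *exact* and stop.

---

The set $S$ only grows within a round, so each round ends. Let $k_{j,\lambda}$ be the index of the first exact round.

**Sampling model.** The domain $\mathcal X$ is either the closed unit ball, with $\nu=p+1$, or the cube $[-p^{-1/2},p^{-1/2}]^p$, with $\nu=2p$. Other sizes amount to changing $\sigma$. The samples are independent with

$$
\Pr(\mathbf X\in d\mathbf x,\ Y=\pm1)=\pi_\pm(\mathbf x)\,d\mathbf x,
$$

where $\pi_\pm$ are positive and Lipschitz on $\mathcal X$. The tuning parameter ranges over a nonrandom set of at most $n^a$ values in $[n^{-a},n^a]$.

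Positive constants $c,C$ depend only on $p,\sigma,a,\pi_\pm$ and may change between occurrences. We take $n$ large. "With high probability" means with probability tending to one.

### 2.2 Counting Rounds via the Margin Gap

The bias need not be unique (Burges and Crisp, 1999). Suppose both labels occur among the samples $i\ne j$, and let $n_+$ of these samples be positive. Put $r_i=y_i-\hat f(\mathbf x_i)$. The function $\beta\mapsto F(\beta+\hat f)$ has slope $(\#\{i\ne j:r_i<\beta\}-n_+)/n$. Hence the optimal biases form the interval

$$
I=[r_{(n_+)},\,r_{(n_++1)}] \tag{3}
$$

between two consecutive order statistics. Its endpoints give the *leftmost* and *rightmost* solutions. Without the bias, both terms refer to the unique solution.

The *margin gap* $G_{j,\lambda}$ is the smallest nonzero value of $|u_i(h)-1|$ over $i\ne j$ and these two solutions. It is infinite if there is no such value.

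**Lemma 2.1.** *Suppose both labels occur among the samples $i\ne j$. Every round with $4n(1+\lambda^{-1/2})\sqrt\tau<G_{j,\lambda}$ is exact.*

This is a quantitative form of the known finite termination argument. The difficulty is to bound the gap, which is small when the solution is nearly constant at the margin level. The next definition measures this.

Let $g$ be entire on $\mathbb C^p$ and real on $\mathbb R^p$. For $N\ge1$, call $g$ *$N$-nonflat* if, for some $R\in[1,n]$,

$$
\max_{\mathbf x\in\mathbb R^p,\ \|\mathbf x\|\le R}|g(\mathbf x)|\ge e^{-N},
\qquad
\max_{\mathbf z\in\mathbb C^p,\ \|\mathbf z\|\le12R}|g(\mathbf z)|\le e^{N}.
$$

**Lemma 2.2.** *There is a constant $C_1$ such that, with high probability, the following holds for every integer $N\le n$ and every $N$-nonflat $g$. At most $(CN\log^2n)^p$ samples satisfy $|g(\mathbf x_i)|\le n^{-C_1N}$.*

The samples near the margin are selected by the optimization, so they are not an independent sample. We therefore control every principal submatrix of the kernel matrix.

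**Lemma 2.3.** *With high probability, every nonempty $A\subseteq\{1,\ldots,n\}$ satisfies*

$$
\lambda_{\min}(\mathbf K_{AA})\ge n^{-C|A|^{1/p}}.
$$

These lemmas let us move the margin violators in a way that shifts the kink of one chosen sample and leaves the other relevant kinks in place. We can then use the one-coordinate argument behind the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006).

**Theorem 2.4.** *Consider the SVM with or without the bias. Let $N=N_n$ be positive integers with $(N\log^5n)^p=o(n)$. Suppose that, with high probability, $h-1$ and $h+1$ are $N$-nonflat for every solution $h$ of every problem $(j,\lambda)$. Then, with high probability, for all $j$ and $\lambda$,*

$$
G_{j,\lambda}\ge\exp(-CN\log^4n),\qquad k_{j,\lambda}\le CN\log^4n.
$$

### 2.3 The SVM without the Bias

Without the bias, a solution decays away from the data. Analyticity then prevents it from staying too close to $\pm1$ on $\mathcal X$, and Theorem 2.4 applies with $N=O(\log n)$.

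**Theorem 2.5.** *For the SVM without the bias, with high probability, $k_{j,\lambda}\le C\log^5n$ and $G_{j,\lambda}\ge\exp(-C\log^5n)$ for all $j$ and $\lambda$.*

## 3 A Dichotomy for the General SVM Problems

With the bias, the constants $\pm1$ carry no penalty, and each puts a whole class on the margin. We first bound how closely a solution can approach them.

**Lemma 3.1.** *With high probability, $h-1$ and $h+1$ are $N$-nonflat for every solution $h$ of every general problem $(j,\lambda)$, where*

*(1) $N=\lceil Cn^{1/\nu}\log^3n\rceil$ for any $\pi_\pm$;*

*(2) $N=\lceil C\log n\rceil$ if $\pi_+-\pi_-$ takes both signs.*

The exponent comes from the boundary of $\mathcal X$. A polynomial of degree about $n^{1/\nu}$ can single out one sample there, and so improve on a constant classifier. When one class dominates, polynomials of appreciably lower degree cannot improve on it. This leads to the following converse.

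**Lemma 3.2.** *Suppose $\pi_+>\pi_-$ on $\mathcal X$. With high probability, for all $j$, $\lambda$ and $h=\beta+f$,*

$$
F(h)-F(1)\ge\frac cn\sum_{i\ne j}|h(\mathbf x_i)-1|+\lambda\|f\|^2-\|f\|e^{-cn^{1/\nu}}. \tag{4}
$$

A small gap does not by itself exclude an early exact round. For that we need a necessary condition.

**Lemma 3.3.** *Suppose a round at level $\tau$ is exact with output $h^*$, and let $h$ be the first minimizer computed in that round. Then*

$$
B_\tau(h)\subseteq E(h^*),\qquad F(h)-F(h^*)\le\tau|E(h^*)|/n.
$$

Lemmas 2.2 and 3.1 give $|E(h^*)|=o(n)$. An exact round therefore has excess objective $o(\tau)$ while leaving most positive samples outside the band. By (4), this forces $\tau$ to be extremely small, and we arrive at the main theorem.

**Theorem 3.4.** *For the general SVM, the following hold with high probability, simultaneously for all $j$ and $\lambda$.*

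*(1) If $\pi_+-\pi_-$ takes both signs, then $k_{j,\lambda}\le C\log^5n$.*

*(2) If $\pi_+-\pi_-$ has no zero on $\mathcal X$, then*

$$
c\,n^{1/\nu}\le k_{j,\lambda}\le C\,n^{1/\nu}\log^7n.
$$

*Moreover, no round at any level $\tau\in[e^{-cn^{1/\nu}},1]$ is exact.*

*The same bounds hold for $\log(1/G_{j,\lambda})$ in place of $k_{j,\lambda}$. The upper bound in (2) holds for any $\pi_\pm$.*

A faster schedule can skip rounds, but it must still reach the same tiny smoothing level.

The proof also has a consequence for data reduction. In case (2), every majority sample is within $e^{-cn^{1/\nu}}$ of the margin, although only $o(n)$ lie on it. A rule that requires a clearance of $1/(2n\lambda)$ from the margin, as the second-stage bounds of Wang and Yang (2022) do, discards none of them.

## 4 Discussions and Extensions

On random data, exact smoothing usually finishes in polylogarithmically many rounds despite the ill-conditioning of the kernel matrix. An unregularized bias together with a uniformly dominant class makes the count polynomial, with an exponent set by the shape of the input domain.

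**Regularizing the bias.** Wang and Yang (2022) note that the bias can instead be represented by a constant feature. This removes the slow case.

**Proposition 4.1.** *Theorem 2.5 remains true with the kernel $K+1$ in place of $K$.*

**Limitation.** The dimension is fixed, and the powers of $\log n$ are not optimized. When $\pi_+-\pi_-$ has zeros but does not change sign, we prove only the upper bound.

We count rounds in exact arithmetic and do not bound the inner iterations. An implementation that stops at a tolerance may finish earlier without identifying the margin set. In the slow case every fold predicts the majority class, so the expense lies in finding the exact solution and not in evaluating the CV error.

**Societal impact.** The results are theoretical, and we expect no direct societal effect.

# Supplemental Materials

## A Technical Proofs

### A.1 Some standard facts

For a polynomial $Q$, let $\|Q\|_{\rm c}$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Let $\mu$ be the uniform probability measure on $\mathcal X$.

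**(F1)** The functions $\sqrt{(2\sigma)^{|\alpha|}/\alpha!}\;\mathbf x^\alpha e^{-\sigma\|\mathbf x\|^2}$ form an orthonormal basis of $\mathcal H_K$ (Steinwart et al., 2006). Thus each $f\in\mathcal H_K$ is entire, with $|f(\mathbf z)|\le\|f\|e^{2\sigma\|\mathbf z\|^2}$. If $\deg Q\le d$ and $1\le d\le Cn$, then

$$
\|e^{-\sigma\|\mathbf x\|^2}Q\|\le n^{Cd}\|Q\|_{\rm c}.
$$

On $\mathbb R^p$, $f$ is bounded by $\|f\|$ and is $\sqrt{2\sigma}\|f\|$-Lipschitz.

**(F2)** Suppose an entire function is bounded by $M$ on the complex ball of radius $R\ge2$. By Cauchy's estimate on lines through the origin, its Taylor polynomial of degree $d$ approximates it within $MR^{-d}$ on $\mathcal X$.

**(F3)** If $\deg Q\le d$ and $d\ge1$, then

$$
\|Q\|_{\rm c}\le C^d\max_{\mathcal X}|Q|,\qquad \max_{\mathcal X}Q^2\le Cd^\nu\int Q^2\,d\mu.
$$

The first bound follows by expanding $Q$ in products of Chebyshev polynomials on the cube, which $\mathcal X$ contains.

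The second is Nikolskii's inequality; see Ditzian and Prymak (2016). On the cube, it follows from the Legendre basis. On the ball, $\mu$ is the projection of the uniform measure on the sphere $S^{p+1}$. The polynomials of degree at most $d$ on that sphere form a rotation-invariant space, so the diagonal of their reproducing kernel equals the dimension, which is $O(d^{p+1})$.

**(F4)** Fix a class of sets of VC dimension at most $V\ge1$. With probability at least $1-n^{-2}$, for every set in the class, each of its observed and expected sample counts is at most twice the other plus $CV\log n$ (Boucheron et al., 2005, Theorem 5.1). The sets $\{g\le0\}$, with $g$ ranging over a linear space, have VC dimension at most the dimension of that space.

**(F5)** We use Cartan's estimate (Levin, 1964, Chapter I, Theorem 11). Let $\phi$ be holomorphic with $|\phi|\le M$ on $|z|\le2er$, let $\phi(0)=1$, and let $0<\eta\le1$. In $|z|\le r$, outside discs whose radii sum to at most $4\eta r$,

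$$
\log|\phi(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M.
$$

Finally, with high probability all inputs are at least $n^{-3}$ apart and every fold contains both labels. We work on this event.

### A.2 Proof of Lemma 2.1

Put $\eta=2n(1+\lambda^{-1/2})\sqrt\tau$, so that $2\eta<G_{j,\lambda}$. We show by induction that $S\subseteq E(h^*)$ for some solution $h^*$. This holds for $S=\emptyset$.

Given such an $S$, the solution $h^*$ is feasible in step 2. The minimizer $h=\beta+f$ therefore satisfies $F(h)\le F_\tau(h^*)\le\min F+\tau/4$. By (2),

$$
\|f-\hat f\|\le\epsilon:=\sqrt{\tau/(4\lambda)}.
$$

Without the bias, every $i\in B_\tau(h)$ has $|u_i(h^*)-1|\le\tau+\epsilon\le\eta$, and so $i\in E(h^*)$.

With the bias,

$$
F(\beta+\hat f)\le F(h)+\epsilon+2\lambda\|\hat f\|\epsilon\le\min F+\tau/4+\epsilon+\sqrt\tau.
$$

Outside $I$, the slope of this function of $\beta$ has modulus at least $1/n$. Hence some $\beta^\circ\in I$ lies within $n(\tau/4+\epsilon+\sqrt\tau)$ of $\beta$. Every $i\in B_\tau(h)$ then satisfies

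$$
|r_i-\beta^\circ|\le\tau+\epsilon+n(\tau/4+\epsilon+\sqrt\tau)\le\eta.
$$

No $r_i$ lies in the interior of $I$. So $r_i$ is within $\eta$ of an endpoint, and equals it by the definition of the gap. Distinct endpoints are more than $2\eta$ apart, so all band samples have the same endpoint. This completes the induction.

At the end of the round, $B_\tau(h)=S$. On the feasible affine set, $F_\tau-F$ is then constant near $h$. Thus $h$ is a local, and hence global, minimizer of $F$ on that set. The set contains a solution, so the round is exact. ∎

### A.3 Proof of Lemma 2.2

We first show that every $N$-nonflat $g$ satisfies

$$
\Pr\{|g(\mathbf X)|\le(t/n)^{CN}\}\le t,\qquad 0<t\le1. \tag{5}
$$

Choose a real $\mathbf x_0$ with $\|\mathbf x_0\|\le R$ and $|g(\mathbf x_0)|\ge e^{-N}$. For each real unit vector $\boldsymbol\theta$, apply (F5) to $g(\mathbf x_0+z\boldsymbol\theta)/g(\mathbf x_0)$ with $r=2R$ and $M=e^{2N}$. This is allowed because $1+4e<12$.

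The domain $\mathcal X$ lies within distance $2R$ of $\mathbf x_0$. Integration in polar coordinates therefore gives

$$
\log|g|\ge-N-2N\Big(2+\log\frac{3e}{2\eta}\Big)
$$

on $\mathcal X$, outside a set of volume at most $C\eta R^p$. Taking $\eta=ctn^{-p}$ proves (5).

Choose $C_1$ so that $\epsilon=n^{-C_1N}$ satisfies $\Pr\{|g(\mathbf X)|\le3\epsilon\}\le1/n$. By (F2), a polynomial $Q$ of degree $d=\lceil CN\log n\rceil$ is within $\epsilon$ of $g$ on $\mathcal X$. On $\mathcal X$ we then have

$$
\{|g|\le\epsilon\}\subseteq\{Q^2-4\epsilon^2\le0\}\subseteq\{|g|\le3\epsilon\}.
$$

The middle set has probability at most $1/n$ and belongs to a class of VC dimension at most $(2d+1)^p$. By (F4), it contains at most $Cd^p\log n\le(CN\log^2n)^p$ samples. A union bound over $N\le n$ finishes the proof. ∎

### A.4 Proof of Lemma 2.3

**Step 1: determinants.** Fix $A$, and put $q=|A|$ and $d=\lceil pq^{1/p}\rceil$. Fix $q$ distinct monomials of degree at most $d$. Let $\mathbf V$ be the $q\times q$ matrix whose rows list their values at the inputs in $A$. Then $|\det\mathbf V|=\prod_t\rho_t$, where $\rho_t$ is the distance of row $t$ from the span of the earlier rows.

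Condition on the earlier inputs and choose a unit vector orthogonal to their rows. It is the coefficient vector of a polynomial $Q$, and $\rho_t$ is at least the value of $|Q|$ at the $t$th input. By (F3), $Q$ is $Cd$-nonflat with $R=1$.

By (5), for a suitable $C_0$, the variable $U_t=n\rho_t^{1/(C_0d)}$ has conditional probability at most $u$ of being at most $u$. Hence $\mathbb E\prod_tU_t^{-1/2}\le2^q$, and

$$
\Pr\Big\{\prod_tU_t\le n^{-6q}\Big\}\le2^qn^{-3q}.
$$

There are at most $n^q$ sets of size $q$. With high probability, therefore, $|\det\mathbf V|\ge n^{-Cdq}$ for every $A$.

**Step 2: interpolation on half of any set.** As in Gu and Eisenstat (1996), choose rows of maximal volume. Let $A'\subseteq A$ index $r=\lceil q/2\rceil$ rows spanning the largest $r$-dimensional volume. For $i\in A'$, let $\rho$ be the distance of row $i$ from the span of the other chosen rows.

By maximality, every row of $\mathbf V$ is within $\rho$ of that span. The rows have length at most $\sqrt q$, so

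$$
|\det\mathbf V|\le q^{(r-1)/2}\rho^{\,q-r+1}.
$$

Since $q-r+1\ge q/2$, we get $\rho\ge n^{-Cd}$. There is thus a polynomial, with coefficient vector of length $1/\rho$, that equals one at $\mathbf x_i$ and zero at the other inputs in $A'$. Consequently, any values in $[-1,1]$ can be interpolated on $A'$ with degree at most $d$ and coefficient norm at most $n^{Cd}$.

**Step 3: repeated halving.** Fix $i\in A$. Put $A_0=A\setminus\{i\}$ and $A_{t+1}=A_t\setminus A_t'$, stopping at the empty set. Then $|A_t|\le2^{-t}q$.

By Step 2, choose $P_t$ to interpolate $\|\mathbf x-\mathbf x_i\|^{-2}$ on $A_t'$, where these values are at most $n^6$. The polynomial

$$
Q_i(\mathbf x)=\prod_t\big(1-\|\mathbf x-\mathbf x_i\|^2P_t(\mathbf x)\big)
$$

equals one at $\mathbf x_i$ and zero at all other inputs in $A$. Because $\sum_t|A_t|^{1/p}\le Cq^{1/p}$, its degree is at most $Cq^{1/p}$ and its coefficient norm is at most $n^{Cq^{1/p}}$.

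By (F1), $g_i=e^{\sigma(\|\mathbf x_i\|^2-\|\mathbf x\|^2)}Q_i$ has $\|g_i\|\le n^{Cq^{1/p}}$. For any $\mathbf b\in\mathbb R^A$,

$$
|b_i|=\Big|\Big\langle g_i,\sum_{l\in A}b_lK(\mathbf x_l,\cdot)\Big\rangle\Big|\le\|g_i\|\sqrt{\mathbf b^\top\mathbf K_{AA}\mathbf b}.
$$

Squaring and summing over $i\in A$ proves the lemma. ∎

### A.5 Proof of Theorem 2.4

Put $\kappa=\exp(C_2N\log^4n)$, where $C_2$ is chosen in Step 2. Note that $\kappa$ exceeds every fixed power of $n$. Set $s=\kappa^{-3}$ and $\epsilon=\kappa^{-5}$.

Add independent uniform noise on $[-s,s]$ to every input coordinate, and call the new inputs $\tilde{\mathbf x}_i$. Since $\pi_\pm$ are Lipschitz on a ball or cube, this changes the law of the data by at most $Cns=o(1)$ in total variation. It therefore suffices to bound the gaps of the perturbed data.

Fix unperturbed data satisfying the hypothesis, Lemmas 2.2 and 2.3, and the instance of (F4) used in Step 1. Fix $(j,\lambda)$ and its leftmost solution $h$. The rightmost solution is handled identically.

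**Step 1: two sets of samples.** With $\epsilon_0=n^{-C_1N}$, define

$$
A=\{i\ne j:|u_i(h)-1|\le\epsilon_0\},\qquad W=\{i\ne j:u_i(h)<1-\epsilon_0\}.
$$

Lemma 2.2, applied to $h\pm1$, gives $|A|\le(CN\log^2n)^p$.

By (F2), $h$ is within $1/4$ of a polynomial $Q$ of degree at most $N$. The event $YQ(\mathbf X)\le0$ has probability at least $\int\min(\pi_+,\pi_-)>0$. These events form a class of VC dimension at most $(N+1)^p=o(n/\log n)$. By (F4), $|W|\ge cn$.

**Step 2: moving $W$ shifts the kinks in $A$ independently.** Suppose $A\ne\emptyset$, and put $\gamma=1/(2n\lambda)$. Let $\mathbf J$ be the Jacobian of

$$
\Big(\gamma\sum_{l\in W}y_lK(\mathbf x_i,\mathbf x_l)\Big)_{i\in A}
$$

with respect to the $D=p|W|$ coordinates of the inputs in $W$. For a unit vector $\mathbf b\in\mathbb R^A$, put $g=\sum_{i\in A}b_iK(\mathbf x_i,\cdot)$. Then

$$
\mathbf J^\top\mathbf b=(\gamma y_l\nabla g(\mathbf x_l))_{l\in W}.
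$$

Lemma 2.3 gives $\sum_ib_ig(\mathbf x_i)\ge e^{-N_1}$ with $N_1=CN\log^3n$. Hence $|g(\mathbf x_i)|\ge e^{-N_1}/\sqrt n$ for some $i\in A$. For $R=C\sqrt{N_1}$ with $C$ large,

$$
|g(\mathbf x_i+(R-1)\mathbf e_1)|\le\sqrt n\,e^{-\sigma(R-3)^2}\le e^{-N_1}/(2\sqrt n).
$$

By the mean value theorem, $|\partial_1g|\ge e^{-N_1}/(2R\sqrt n)$ at a real point of norm at most $R$. Direct differentiation gives $|\partial_1g(\mathbf z)|\le C\sqrt n\,e^{2\sigma\|\mathbf z\|^2}$. Thus $\partial_1g$ is $CN_1$-nonflat.

By Lemma 2.2, at most $(CN\log^5n)^p<|W|$ samples satisfy $|\partial_1g|\le n^{-CN_1}$. It follows that $\|\mathbf J^\top\mathbf b\|\ge\gamma n^{-CN_1}$.

Choose $C_2$ so that both this bound and $\epsilon_0$ are at least $1/\kappa$. Then $\mathbf J$ has a right inverse $\mathbf J^+$ with $\|\mathbf J^+\|\le\kappa$.

**Step 3: the local problem.** For $\|f\|\le\lambda^{-1/2}$, the noise changes $F$ by at most $n^Cs$. By (2), it changes $\hat f$ by at most $n^C\sqrt s$. The same bound holds for the $r_i$, and by (3) for the leftmost bias. Every $u_i$ at the leftmost solution therefore moves by less than $\epsilon_0/2$.

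Samples outside $A$ stay on their side of the margin, at distance greater than $\epsilon$. If $A$ is empty, nothing more is needed for this solution.

Otherwise, near the perturbed leftmost solution, the losses in $W$ are linear and those outside $A\cup W$ vanish. Substitute $f=f_1+\gamma\sum_{l\in W}y_lK(\tilde{\mathbf x}_l,\cdot)$. Up to a constant, the objective there equals

$$
\frac1n\sum_{i\in A}L\big(y_i(v_i+\beta+f_1(\tilde{\mathbf x}_i))\big)-\frac\beta n\sum_{l\in W}y_l+\lambda\|f_1\|^2, \tag{6}
$$

where $v_i=\gamma\sum_{l\in W}y_lK(\tilde{\mathbf x}_i,\tilde{\mathbf x}_l)$.

By convexity, being a minimizer with the smallest bias is a local property. The perturbed leftmost solution therefore gives the leftmost minimizer of (6). Such a minimizer is unique by strict convexity in $f_1$.

**Step 4: isolation.** Condition on the noise outside $W$. Only $\mathbf v$ is now random in (6). For $i\in A$, let $\mathcal B_i$ be the set of $\mathbf v$ for which (6) has a leftmost minimizer with $0<|u_i-1|\le\epsilon$, where $u_i$ is the argument of the $i$th loss.

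Fix all coordinates of $\mathbf v$ except $v_i$. If $u_i>1$, this minimizer is also the leftmost minimizer after the $i$th loss is deleted. If $u_i<1$, it is the leftmost minimizer after that loss is replaced by $1-u_i$.

Neither of these two minimizers depends on $v_i$. In each case $u_i$ equals $y_iv_i$ plus a constant. Hence $\mathcal B_i$ meets every line parallel to $\mathbf e_i$ in a set of length at most $2\epsilon$.

**Step 5: change of variables.** Let $\mathbf w\in[-s,s]^D$ be the noise on $W$. Throughout this cube, the Jacobian of $\mathbf v(\mathbf w)$ is within $n^Cs$ of $\mathbf J$ in operator norm. Define

$$
\Psi(\mathbf w)=\mathbf w+\mathbf J^+\big(\mathbf v(\mathbf w)-\mathbf v(\mathbf 0)-\mathbf J\mathbf w\big).
$$

Then $\mathbf v(\mathbf w)=\mathbf v(\mathbf 0)+\mathbf J\Psi(\mathbf w)$ exactly. The Jacobian of $\Psi$ is within $n^Cs\kappa\le D^{-2}$ of the identity. So $\Psi$ is injective, has Jacobian determinant at least $1/2$, and maps into the centered cube of side $\ell=2s(1+1/D)$.

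By Step 4, the set $\{\mathbf w':\mathbf v(\mathbf 0)+\mathbf J\mathbf w'\in\mathcal B_i\}$ meets every line parallel to $\mathbf J^+\mathbf e_i$ in length at most $2\epsilon\kappa$. Every hyperplane projection of the larger cube has volume at most $\sqrt D\,\ell^{D-1}$. Fubini's theorem gives

$$
\Pr\{\mathbf v\in\mathcal B_i\}\le\frac{4\epsilon\kappa\sqrt D\,\ell^{D-1}}{(2s)^D}\le\frac{C\sqrt n\,\epsilon\kappa}{s}=\frac{C\sqrt n}{\kappa}.
$$

There are polynomially many choices of $i$, $j$, $\lambda$ and the endpoint. Thus all gaps exceed $\kappa^{-5}$ with high probability. Lemma 2.1 gives the bound on the rounds. ∎

### A.6 Proof of Theorem 2.5

The optimality conditions give $\hat f=\sum_i\alpha_iK(\mathbf x_i,\cdot)$ with $|\alpha_i|\le1/(2n\lambda)$. Hence

$$
|\hat f(\mathbf x)|\le n^ae^{-\sigma(\|\mathbf x\|-1)^2}\qquad\text{for }\|\mathbf x\|\ge1. \tag{7}
$$

For $R=C\sqrt{\log n}$, we get $|\hat f\pm1|\ge1/2$ on the real sphere of radius $R$. By (F1), $|\hat f\pm1|\le n^C$ on the complex ball of radius $12R$. Theorem 2.4 applies with $N=\lceil C\log n\rceil$. ∎

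### A.7 Proof of Lemma 3.1

By (2) and (3), every solution has $|\beta|\le1+\lambda^{-1/2}$. So $|h\pm1|\le n^C$ on the complex ball of radius 12. Since $L$ is 1-Lipschitz,

$$
\max_{\mathcal X}|h-1|\ge F(1)-\min F.
$$

It suffices to show $F(1)-\min F\ge e^{-N}$. Exchanging the labels handles $h+1$.

**Proof of (1).** Let $\boldsymbol\theta=p^{-1/2}(1,\ldots,1)$ and $\delta=(\log n/n)^{2/\nu}$. For both domains, the cap $\{\mathbf x\in\mathcal X:\boldsymbol\theta^\top\mathbf x>1-\delta\}$ has volume of order $\delta^{\nu/2}=\log n/n$.

With high probability, this cap contains at most $C\log n$ samples, and the cap of half its height contains at least two samples of each label. Every fold thus retains a negative sample $\mathbf x_*$ in the smaller cap. With $T_m$ the Chebyshev polynomial, put

$$
Q(\mathbf x)=T_m\Big(\frac{2\boldsymbol\theta^\top\mathbf x+\delta}{2-\delta}\Big)\prod_l\|\mathbf x-\mathbf x_l\|^2,
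$$

where the product runs over the other samples in the larger cap.

The polynomial vanishes at those samples and is at most $n^C$ in modulus on $\mathcal X$ outside the cap. Since the inputs are $n^{-3}$ apart,

$$
Q(\mathbf x_*)\ge\tfrac12(1+\sqrt\delta)^m\,n^{-C\log n}.
$$

Take $m=\lceil C\delta^{-1/2}\log^2n\rceil$ with $C$ large, and set $g=e^{\sigma(\|\mathbf x_*\|^2-\|\mathbf x\|^2)}Q/Q(\mathbf x_*)$. Then $g(\mathbf x_*)=1$, and $|g|\le1/(2n)$ at every other sample. By (F1), $1\le\|g\|\le n^{Cm}$. For $0<t\le1$,

$$
F(1-tg)\le F(1)-\frac t{2n}+\lambda t^2\|g\|^2.
$$

The choice $t=1/(4n(1+\lambda)\|g\|^2)$ gives $F(1)-\min F\ge n^{-Cm}$. Finally, $m\log n\le Cn^{1/\nu}\log^3n$.

**Proof of (2).** The space $\mathcal H_K$ is dense in $C(\mathcal X)$ (Steinwart, 2001). By approximating a nonnegative bump supported where $\pi_->\pi_+$, we obtain a fixed $g\in\mathcal H_K$ with $\int(\pi_+g_+-\pi_-g)<0$. For $0<t\le1/\|g\|$,

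$$
F(1-tg)-F(1)=\frac tn\Big(\sum_{i\ne j,\ y_i=1}g(\mathbf x_i)_+-\sum_{i\ne j,\ y_i=-1}g(\mathbf x_i)\Big)+\lambda t^2\|g\|^2.
$$

The summands are bounded. By the law of large numbers, with high probability the right side is at most $-ct+C\lambda t^2$ for all $j$. Taking $t$ to be a small multiple of $1/(1+\lambda)$ gives $F(1)-\min F\ge n^{-C}$. ∎

### A.8 Proof of Lemma 3.2

Put $\psi_1(t)=(-t)_+$ and $\psi_{-1}(t)=t$. Then $L(y(1+t))-L(y)\ge\psi_y(t)$. For some $c_0\in(0,1)$ and every polynomial $Q$,

$$
\mathbb E\,\psi_Y(Q(\mathbf X))=\int\big(\pi_-Q_++(\pi_+-\pi_-)(-Q)_+\big)\ge2c_0\,\mathbb E|Q(\mathbf X)|.
$$

The functions $\varphi_y(t)=\psi_y(t)-c_0|t|$ are positively homogeneous and 2-Lipschitz. They satisfy $\mathbb E\,\varphi_Y(Q(\mathbf X))\ge c\|Q\|_1$, where $\|Q\|_1=\int|Q|\,d\mu$.

Let $m=\lfloor(n/\log^2n)^{1/\nu}\rfloor$. Let $\Pi$ be the reproducing kernel in $L^2(\mu)$ of the polynomials of degree at most $m$. By (F3),

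$$
|\Pi|\le Cm^\nu,\qquad \mathbb E\,\Pi(\mathbf X,\mathbf x)^2\le C\,\Pi(\mathbf x,\mathbf x)\le Cm^\nu.
$$

Put $Z=\sum_i\xi_i\Pi(\mathbf x_i,\cdot)$ with independent random signs $\xi_i$. Then $\sum_i\xi_iQ(\mathbf x_i)=\int ZQ\,d\mu$ whenever $\deg Q\le m$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$
\mathbb E\sup_{\deg Q\le m,\ \|Q\|_1\le1}\Big|\frac1n\sum_i\varphi_{y_i}(Q(\mathbf x_i))-\mathbb E\,\varphi_Y(Q(\mathbf X))\Big|\le\frac Cn\,\mathbb E\max_{\mathcal X}|Z|. \tag{8}
$$

Let $r=\lceil\log n\rceil$. Applying (F3) to $Z^r$ gives $\max|Z|\le C(\int Z^{2r}d\mu)^{1/(2r)}$. For each $\mathbf x$, Bernstein's inequality gives

$$
(\mathbb E\,Z(\mathbf x)^{2r})^{1/(2r)}\le C\big(\sqrt{rnm^\nu}+rm^\nu\big).
$$

The right side of (8) is therefore $O(\log^{-1/2}n)$.

Deleting one sample changes the sum in (8) by at most $2\max|Q|\le Cm^\nu\|Q\|_1=o(n)\|Q\|_1$. By Markov's inequality and homogeneity, with high probability,

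$$
\sum_{i\ne j}\varphi_{y_i}(Q(\mathbf x_i))\ge0\qquad\text{for all }j\text{ and all }Q\text{ of degree at most }m. \tag{9}
$$

Apply (F1) and (F2) to $f$ with $R=\sqrt m$. They give a polynomial $Q$ of degree at most $m$ that is within $\|f\|e^{2\sigma m}m^{-m/2}$ of $h-1$ on $\mathcal X$. By (9),

$$
F(h)-F(1)\ge\frac{c_0}n\sum_{i\ne j}|h(\mathbf x_i)-1|+\lambda\|f\|^2-2\|f\|e^{2\sigma m}m^{-m/2}.
$$

Since $\nu\ge2$, we have $m\log m\ge cn^{1/\nu}$, and (4) follows. ∎

### A.9 Proof of Lemma 3.3

The set $S$ only grows, and $h^*$ satisfies all its constraints. Hence $B_\tau(h)\subseteq E(h^*)$.

The whole line through $h$ and $h^*$ is feasible in the first minimization, so $\langle\nabla F_\tau(h),h-h^*\rangle=0$. Choose subgradients $\ell_i\in\partial L(u_i(h))$. They equal $L_\tau'(u_i(h))$ outside the band. Convexity of $F$ gives

$$
F(h)-F(h^*)\le\frac1n\sum_{i\in B_\tau(h)}\big(\ell_i-L_\tau'(u_i(h))\big)\big(u_i(h)-u_i(h^*)\big).
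$$

The first factor has modulus at most one. The second has modulus at most $\tau$, because $u_i(h^*)=1$. ∎

### A.10 Proof of Theorem 3.4

Since $p<\nu$, both values of $N$ in Lemma 3.1 satisfy the growth condition of Theorem 2.4. This proves all the upper bounds.

For the lower bounds, assume $\pi_+>\pi_-$ by symmetry. By Lemmas 2.2 and 3.1, every solution $h^*$ has

$$
|E(h^*)|\le Cn^{p/\nu}\log^{5p}n=o(n).
$$

With high probability, at least $n/2$ samples are positive. In every fold, at least $n/3$ positive samples therefore lie outside $E(h^*)$.

Suppose a round at level $\tau\le1$ is exact with output $h^*$. Let $h=\beta+f$ be its first minimizer. As in Section A.2, $\|f\|\le\|\hat f\|+\sqrt{\tau/(4\lambda)}\le2n^{a/2}$.

By Lemma 3.3, the positive samples outside $E(h^*)$ satisfy $|h(\mathbf x_i)-1|>\tau$. Lemmas 3.2 and 3.3 now give

$$
\frac{\tau|E(h^*)|}n\ge F(h)-F(h^*)\ge F(h)-F(1)\ge\frac{c\tau}3-2n^{a/2}e^{-cn^{1/\nu}}.
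$$

The left side is $o(\tau)$. After decreasing $c$, we conclude that $\tau<e^{-cn^{1/\nu}}$. Since round $k$ uses $\tau=8^{1-k}$, this also gives $k_{j,\lambda}\ge cn^{1/\nu}$.

Finally, apply (4) to a solution $h^*$, for which the left side is nonpositive. It shows that $\|\hat f\|$ and every $|h^*(\mathbf x_i)-1|$ with $i\ne j$ are at most $n^Ce^{-cn^{1/\nu}}$. Some positive sample lies off the margin of the leftmost solution, so $G_{j,\lambda}\le e^{-cn^{1/\nu}}$ after decreasing $c$. ∎

### A.11 Proof of Proposition 4.1

With the kernel $K+1$, the squared norm of $h=\beta+f$ is $\beta^2+\|f\|^2$, and the solution is unique. The arguments without the bias in Sections A.2 and A.5 apply with two changes. Evaluation functionals have norm $\sqrt2$, and $\mathbf v$ acquires an additive constant, which leaves $\mathbf J$ unchanged. It remains to check nonflatness.

The solution has $f=\sum_i\alpha_iK(\mathbf x_i,\cdot)$ and $\beta=\sum_i\alpha_i$, with $|\alpha_i|\le1/(2n\lambda)$. By (7), we can choose $R=C\sqrt{\log n}$ so that $|f|\le1/n$ on the sphere of radius $R$ and $\int_{\|\mathbf x\|>R}|f|\le1/n$.

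If $|\beta|\le1/2$, then $|h\pm1|\ge1/4$ on that sphere.

Otherwise, the identity $\int_{\mathbb R^p}f=\beta\int_{\mathbb R^p}K(\mathbf x,\mathbf 0)\,d\mathbf x$ gives a point in the ball of radius $R$ where $|f|\ge cR^{-p}$. Comparing it with a point on the sphere shows that each of $|h-1|$ and $|h+1|$ is at least $1/n$ somewhere in the ball.

In both cases, (F1) shows that $h\pm1$ are $C\log n$-nonflat, as required. ∎
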